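# The Price of Gradient Splitting: Optimal Partitions for Black-Box Byzantine-Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient splitting cuts the gradients of $n$ clients into $p$ blocks of $K$ coordinates and applies a robust aggregation rule (AGR) to each block. Liu et al. (2023) split at random and asked for better splitting mechanisms. We determine how good a mechanism can be when the block outputs are concatenated, at most a third of the clients are Byzantine, and squared error is measured against the top eigenvalue of the honest covariance. A mechanism that ignores the gradients loses a factor $\Theta(\min\{n,p\})$ relative to optimal unsplit aggregation. Among mechanisms that inspect the corrupted gradients, the best loss that can be guaranteed for a black-box AGR is

$$
\Theta\left(\min\left\{n,\ p,\ 1+\frac nK+\frac{\log p}{\log\left(2+\frac Kn\log p\right)}\right\}\right),
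$$

and it is attained in expected polynomial time. When $K\ge n^{1+\alpha}$ for a fixed $\alpha>0$, the lower bound holds for each order-optimal AGR individually. We also give a near-linear-time mechanism with a slightly weaker guarantee, and a counterexample to the convergence bound stated by Liu et al.

## 1. Introduction

In federated learning, a server averages the gradients of $n$ clients, of which $f=\varepsilon n$ may be Byzantine. Robust AGRs limit the damage. For $\varepsilon\le1/3$, the best ones have squared error $O(\varepsilon)$ times the largest variance of the honest gradients in any direction, whatever the dimension $d$ (Diakonikolas et al., 2017; Allouah et al., 2025).

Several defenses apply an AGR only to short sub-vectors. GAS (Liu et al., 2023) partitions the coordinates at random into $p$ blocks of size $K=d/p$ and aggregates each block. It then uses the concatenated output as a reference for identifying honest clients. Chunked implementations of filtering return the concatenation itself (Zhu et al., 2023). The errors of the blocks add up, and Choudhary et al. (2024) exploit this against fixed chunks.

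Liu et al. close by proposing a search for better splitting mechanisms, such as splitting by layer. We ask how accurate the concatenation can be under the best mechanism. The answer depends on whether the mechanism looks at the gradients.

Our contributions, all for $1\le f\le n/3$, are as follows.

- We show that every data-independent mechanism loses a factor $\Omega(\min\{n,p\})$ relative to the optimal unsplit error, even if its partition is secret. We also show that no mechanism repairs the identification step of GAS with a median as its AGR. Its squared error can grow linearly in $p$, contrary to Proposition 1 of Liu et al.
- We propose two data-dependent mechanisms. The first reduces the loss to the quantity in the abstract, which is $O(\log p/\log\log p)$ at $K=n$. The second runs in near-linear time and has constant expected loss once $K\ge p^{\alpha}n\log n$ for a fixed $\alpha>0$.
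- We prove that the first mechanism is optimal for black-box AGRs, up to a constant factor, for all $n,p,K$. In two wide ranges of $K$, no particular order-optimal AGR does better with any mechanism.

## 2. Related Works

**Dimension-free aggregation.** Allouah et al. (2023) study the robustness criterion that we use. The CAF rule of Allouah et al. (2025) meets it in polynomial time with a coefficient of optimal order. These rules operate on whole gradients.

**Split aggregation.** The closest lower bound is due to Choudhary et al. (2024). They obtain bias $\Omega(\sqrt{\varepsilon p})$ against filtering-type rules with fixed chunks and a prescribed variance threshold. Our lower bounds cover random and data-dependent partitions, for AGRs that adapt to the scale of their input. Our upper bounds show that such AGRs can avoid polynomial growth in $p$. Acharya et al. (2022) also choose coordinates from the data, but they select one block per round to save computation.

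**Matrix paving.** Marcus et al. (2015a) partition isotropic vectors of squared length at most $\delta$ into $M$ parts, each with second-moment matrix of norm $O(1/M+\delta)$. Jadbabaie et al. (2026) compute such partitions in polynomial time. Our objective is a *sum* of norms over blocks of bounded size, and the lengths may span many scales. The interaction between scales produces the logarithmic term.

Those partitions could be used within each scale of our upper bound. We give an elementary argument that samples a block and then prunes it, as in column subset selection (Tropp, 2009). Its analysis borrows the duality, truncation and Gaussian rounding used by Depersin and Lecué (2022) and Diakonikolas et al. (2020).

## 3. Notations and Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and spectral norms. The sub-vector indexed by $J$ is $[x]_J$, and the principal submatrix is $B[J]$. Logarithms without a base are natural, and $c,C$ denote positive absolute constants. Throughout, $d=pK$, $1\le f\le n/3$, $\varepsilon=f/n$ and $N=n-f$.

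**Byzantine threat model.** The server receives $g_1,\dots,g_n\in\mathbb R^d$. An unknown set $\mathcal H$ of $N$ clients is honest, and the other vectors are arbitrary. For $|S|=N$, let

$$
\bar g_S=\frac1N\sum_{i\in S}g_i,\qquad \Sigma_S=\frac1N\sum_{i\in S}(g_i-\bar g_S)(g_i-\bar g_S)^\top .
$$

**Robust AGRs.**

**Definition 1** (Allouah et al., 2023). A deterministic AGR $\mathcal A$ is *$\Lambda$-robust* if, for all inputs and all $S$ of size $N$,

$$
\|\mathcal A(g_1,\dots,g_n)-\bar g_S\|^2\le\Lambda\|\Sigma_S\|.
$$

CAF satisfies this with $\Lambda=\frac{6f}{n-f}(1+\frac f{n-2f})^2\le36\varepsilon$ in every dimension (Allouah et al., 2025). We call an AGR *order-optimal* if $\Lambda=O(\varepsilon)$.

Liu et al. use *$(f,\lambda)$-resilience* (Farhadkhani et al., 2022), which bounds the error by $\lambda\max_{i,i'\in S}\|g_i-g_{i'}\|$. This diameter can itself grow with $d$, so we use Definition 1 to measure dependence on dimension.

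**Splitting mechanisms.** A mechanism $\mathcal M$ maps the received gradients, possibly at random, to a partition $\mathcal P=\{J_1,\dots,J_p\}$ of $[d]$ into blocks of size $K$. It is *oblivious* if the law of $\mathcal P$ does not depend on the gradients. The split output $\hat g$ is defined by

$$
[\hat g]_{J_q}=\mathcal A([g_1]_{J_q},\dots,[g_n]_{J_q}),\qquad q\in[p].
$$

Let $\Lambda(\mathcal M,\mathcal A)$ be the smallest $\Lambda'$ such that $\mathbb E\|\hat g-\bar g_S\|^2\le\Lambda'\|\Sigma_S\|$ for all inputs and all $S$ of size $N$. Summing Definition 1 over the blocks gives

$$
\|\hat g-\bar g_S\|^2\le\Lambda\operatorname{cost}(\Sigma_S,\mathcal P),\qquad \operatorname{cost}(B,\mathcal P)=\sum_{q=1}^p\|B[J_q]\|. \tag{1}
$$

The cost is at most $p\|\Sigma_S\|$, and also at most $\operatorname{tr}\Sigma_S\le n\|\Sigma_S\|$. No partition therefore loses more than a factor $\min\{n,p\}$.

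## 4. The Challenges of Splitting

Randomizing the partition does not improve this trivial bound.

**Proposition 1.** *For every oblivious $\mathcal M$ and every $\Lambda$-robust $\mathcal A$ with $\Lambda<\infty$,*

$$
\Lambda(\mathcal M,\mathcal A)\ge\frac{\varepsilon}{16}\min\{n,p\}.
$$

One might hope that identification recovers the loss. GAS gives client $i$ the score $\sum_q\|[g_i-\hat g]_{J_q}\|$ and averages the $N$ gradients with the lowest scores. A deviation confined to one block is charged too little by this sum.

**Proposition 2.** *Let $p\ge5$, let $N$ be even, and let $\kappa>0$. Run GAS with any splitting mechanism and with the coordinate-wise or geometric median as its AGR. There are nonnegative $1$-smooth quadratic losses $\mathcal L_i$, with honest average $\mathcal L$ and $\|\nabla\mathcal L_i-\nabla\mathcal L\|\le\kappa$, and an attack with the following property. With exact gradients, step size $1/2$ and $w^0=0$,*

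$$
\|\nabla\mathcal L(w^t)\|^2\ge\frac{p\,\kappa^2f^2}{45N^2}\qquad\text{for all }t\ge1.
$$

Both proofs are in Appendix B.1. Proposition 1 of Liu et al. would bound the long-run average of the left side by

$$
O\left(\kappa^2\Big(1+\frac{N+1}p\Big)\Big(1+\lambda^2+\frac1N\Big)\frac{f^2}{N^2}\right).
$$

The coordinate-wise median is $(f,\sqrt2)$-resilient by Lemma 2 below, so this expression stays bounded as $p$ grows. Their proposition is therefore false as stated. Its proof treats a Byzantine client's deviation as equal in all blocks.

We now study the split output itself. The attack behind Proposition 1 uses a few influential coordinates, which an oblivious mechanism scatters over different blocks. A good mechanism should keep them together.

## 5. Data-Dependent Splitting

Both mechanisms have a parameter $R\ge2$ and use the following operation. To **shuffle** a set $U$ of coordinates, put $M=\lceil|U|/K\rceil$ and write $U$ into a $K\times M$ array, padded with dummy entries. Permute each row independently and uniformly. The columns, without their dummy entries, are the blocks.

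### 5.1. Sorted splitting

Here $R$ is an integer.

**Scoring.** Let $m$ be the coordinate-wise median of the gradients. Give coordinate $j$ the score

$$
s_j=\sum_{i:\,g_i\ne m}\frac{[g_i-m]_j^2}{\|g_i-m\|^2}.
$$

Each client contributes at most one unit in total, so $\sum_js_j\le n$.

**Stratification.** Sort the coordinates by decreasing score. Cut the list into strata of sizes $K,RK,R^2K,\dots$, the last possibly shorter.

**Splitting.** Shuffle each stratum. All stratum sizes are multiples of $K$, so this gives $p$ blocks of size $K$.

### 5.2. Leverage splitting

**Scoring.** Let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{g_i-g_1\}$, and let $v_1,\dots,v_d$ be its rows. Then $\sum_jv_jv_j^\top=I$ and $\sum_j\|v_j\|^2\le n$. Define

$$
a(J)=\Big\|\sum_{j\in J}v_jv_j^\top\Big\|\le1 .
$$

**Stratification.** Put $\rho=\sqrt R$ and $h=\lceil\log_\rho p\rceil+1$. The level $\ell(j)$ of coordinate $j$ is the largest $\ell\in\{0,\dots,h\}$ with $\|v_j\|^2\le\rho^{-\ell}$. Level $\ell$ has the price $\pi_\ell=2^{12}\rho^{1-\ell}/K$.

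**Pruning.** Process $\ell=h,\dots,1$. Let $U_\ell$ consist of the coordinates of level $\ell$ and those deferred from level $\ell+1$. If $|U_\ell|\le K$, keep it as one set. Otherwise shuffle it into $M$ blocks. For each block $J$, solve

$$
\min_{\omega\in[0,1]^J}\ \Big\|\sum_{j\in J}\omega_jv_jv_j^\top\Big\|+\tau\sum_{j\in J}(1-\omega_j) \tag{2}
$$

with $\tau=\pi_{\ell-1}$, to additive error $1/M$. Keep $J'=\{j\in J:\omega_j\ge1/2\}$ and defer $J\setminus J'$ to level $\ell-1$. Finally, divide $U_0$ arbitrarily into $\lceil|U_0|/K\rceil$ kept sets of size at most $K$.

Repeat the whole step if the sum of $a$ over the kept sets exceeds $2Q$, where

$$
Q=10(h+1)+2^{12}(1+Rn/K).
$$

**Splitting.** List the kept sets one after another, and cut the list into $p$ consecutive blocks of size $K$.

Appendix A gives the computation cost of both mechanisms.

## 6. Theoretical Analysis

Define

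$$
\Psi(r)=\min_{R\ge2}\Big(1+\log_Rp+\frac{Rr}K\Big),\qquad \Phi(r)=\min\{n,p,\Psi(r)\}.
$$

Appendix B.4 shows that $\Phi(n)$ has the order displayed in the abstract.

**Proposition 3** (Upper bounds). *Let $\mathcal A$ be $\Lambda$-robust.*

*(a) With $R$ minimizing $\Psi(n)$, every partition returned by leverage splitting satisfies*

$$
\|\hat g-\bar g_S\|^2\le C\Lambda\,\Phi(n)\,\|\Sigma_S\|\qquad\text{for all }|S|=N .
$$

*If $\mathcal A$ is instead $(f,\lambda)$-resilient, the split rule is $(f,\lambda\sqrt{C\Phi(n)})$-resilient.*

*(b) With $R$ the minimizer of $\Psi(n\log n)$ rounded up, sorted splitting satisfies $\Lambda(\mathcal M,\mathcal A)\le C\Lambda\,\Phi(n\log n)$.*

The proof is in Appendix B.2. Byzantine clients can influence the partition, and both guarantees allow for this.

Part (a) gives a convergence bound. Suppose that honest clients send exact gradients with $\|\Sigma_{\mathcal H}\|\le\kappa^2$, and that $\mathcal L\ge0$ is $L$-smooth. The update $w\leftarrow w-\hat g/L$ decreases $\mathcal L$ by at least $(\|\nabla\mathcal L\|^2-\|\hat g-\nabla\mathcal L\|^2)/2L$. Hence

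$$
\frac1T\sum_{t=0}^{T-1}\|\nabla\mathcal L(w^t)\|^2\le\frac{2L\,\mathcal L(w^0)}T+C\Lambda\,\Phi(n)\,\kappa^2 .
$$

Like GAS, our mechanisms accept any AGR as a black box. No mechanism has a better guarantee of this kind.

**Proposition 4** (Matching lower bound). *For every $\Lambda\ge324\varepsilon$ there is a $\Lambda$-robust AGR $\mathcal A$ such that, for all $p,K$ and every mechanism $\mathcal M$,*

$$
\Lambda(\mathcal M,\mathcal A)\ge c\Lambda\,\Phi(n).
$$

This AGR is built to use up its error allowance, a device also employed by Ruan et al. (2026). The next result applies to every order-optimal AGR, including CAF.

**Proposition 5** (Lower bound for each AGR). *Let $\mathcal A$ be $\gamma\varepsilon$-robust with $\gamma\ge1$. There is $c_\gamma>0$, depending only on $\gamma$, such that every mechanism $\mathcal M$ satisfies*

$$
\Lambda(\mathcal M,\mathcal A)\ge c_\gamma\,\varepsilon\min\Big\{n,\ 1+\frac{\log d}{\log 2K}\Big\}.
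$$

*If $K\le f$, then also $\Lambda(\mathcal M,\mathcal A)\ge\varepsilon\min\{n,d\}/(12K)$.*

The proofs are in Appendix B.3. Each hard input defeats all partitions at once, so neither unlimited computation nor knowledge of $\mathcal H$ helps the mechanism.

For fixed $\gamma$, Proposition 5 matches Proposition 3(a) in two ranges:

- $K\ge n^{1+\alpha}$ for a fixed $\alpha>0$, by taking $R=\max\{2,K/n\}$ in $\Psi$;
- $K\le\min\{f,n/\log p\}$, by taking $R=2$.

The table lists the optimal black-box loss for large $p$ and fixed $\alpha$. Every entry is capped at $\min\{n,p\}$, the loss of oblivious splitting.

| Block size | Order of $\Phi(n)$ |
|---|---|
| $K\le n/\log p$ | $n/K$ |
| $K=n$ | $\log p/\log\log p$ |
| $K\ge n^{1+\alpha}$ | $1+\log p/\log K$ |
| $K\ge np^{\alpha}$ | $1$ |

## 7. Conclusion and Discussion

We determined, up to a constant factor, the best guarantee that a splitting mechanism can give for a black-box AGR. With blocks of at least $n$ coordinates, inspecting the gradients reduces the growth of the loss in $p$ from linear to at most logarithmic. With blocks of fixed size, no mechanism and no order-optimal AGR keep the loss bounded as $n$ and $d$ grow.

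**Discussion.** Outside the two ranges above, a specially designed AGR might beat $\Phi(n)$. For constant $\varepsilon$, Proposition 5 limits the gain to a factor $O(\log n)$, and we leave this gap open.

Leverage splitting serves to locate the limit of splitting. A server that can afford its basis computation could also aggregate directly in the span of the gradients. Sorted splitting needs no such computation. We have not tested either mechanism experimentally.

## Appendix A. Computation Cost

Sorted splitting takes $O(nd+d\log d)$ operations.

Leverage splitting takes $O(n^2d)$ operations to compute $V$. One attempt at pruning solves at most $ph=O(p\log 2p)$ semidefinite programs of the form (2), each with at most $K$ weights and matrices of order at most $n$. Appendix B.2 shows that the expected number of attempts is at most two.

## Appendix B. Proofs

### B.1. Proofs of Propositions 1 and 2

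We view an input as an $n\times d$ matrix with one column per coordinate.

For every integer $s\ge1$ there is an $N\times N$ matrix $W_s$ of nonnegative integers, with all row and column sums equal to $s$, such that

$$
\Big\|W_s-\frac sN\mathbf 1\mathbf 1^\top\Big\|\le2\sqrt s .
$$

For $s\ge3$ this is Theorem 1.1 of Marcus et al. (2015b). For $s\le2$, take $sI$. Index its rows by $\mathcal H$. For $s\le N$ we have:

- **(W1)** Each column has at most $s$ nonzero entries and has mean $s/N$.
- **(W2)** Any subfamily of the columns has covariance of norm at most $4s/N$.
- **(W3)** Each column $y$ satisfies $\|y\|^2/N\le4s/N+s^2/N^2\le5s/N$.

In inputs built from $W_s$, the Byzantine rows and all unused columns are zero. If $N$ clients have the zero sub-vector on a block, Definition 1 forces the output on that block to be zero.

**Proof of Proposition 1.** Place $k=\min\{N,\lceil p/2\rceil\}$ columns of $W_f$ at uniformly random distinct coordinates. Given the partition, two specified columns share a block with probability at most $1/p$. Each column is therefore the only nonzero column of its block with probability at least $1-(k-1)/p\ge1/2$.

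In that event the output on the block is zero by (W1), and its squared error is $(f/N)^2$. Some fixed placement thus has expected squared error at least $kf^2/(2N^2)$. By (W2),

$$
\Lambda(\mathcal M,\mathcal A)\ge\frac{kf}{8N}\ge\frac{\varepsilon}{16}\min\{n,p\}.\qquad\square
$$

**Proof of Proposition 2.** Let $u=\kappa d^{-1/2}\mathbf 1$. Give half the honest clients the loss $\|w+u\|^2/2$ and the other half $\|w-u\|^2/2$. Then $\nabla\mathcal L(w)=w$. Every Byzantine client reports $w+be_1$, where $b=\kappa\sqrt p/2$. Scaling all reports by the step size does not affect the argument.

On a block not containing coordinate 1, both medians return the sub-vector of $w$. On the remaining block $J$, write the output as $[w]_J+z$. An honest score equals

$$
(p-1)\kappa/\sqrt p+\|{\pm[u]_J}-z\| .
$$

For either sign, a Byzantine score is

$$
\|b[e_1]_J-z\|\le b+\kappa/\sqrt p+\|{\pm[u]_J}-z\|,
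$$

which is strictly smaller because $p\ge5$. So GAS selects all Byzantine clients and drops $f$ honest ones. The honest offsets sum to zero, so the first coordinate of the output exceeds $w_1$ by at least

$$
\frac fN\Big(b-\frac\kappa{\sqrt d}\Big)\ge\beta:=\frac{3\kappa\sqrt p\,f}{10N}.
$$

Thus $w_1^{t+1}\le(w_1^t-\beta)/2$, and $w_1^t\le-\beta/2$ for all $t\ge1$. Finally, $\beta^2/4\ge p\kappa^2f^2/(45N^2)$. $\square$

### B.2. Proof of Proposition 3

**Lemma 1** (Pruning). *Suppose that $\sum_{j\in U}v_jv_j^\top\preceq I$ and $\|v_j\|^2\le\delta$ for $j\in U$. Let $J$ be one of the $M$ blocks of a shuffle of $U$, and let $J'$ be obtained from (2) with any $\tau>0$. Then*

$$
\mathbb E\big[a(J')+\tau|J\setminus J'|\big]\le\frac{10}M+32\sqrt{\tau K\delta}.
$$

*Proof.* Let $\mathrm{val}$ be the optimum of (2). Kept indices have $\omega_j\ge1/2$ and deferred indices have $1-\omega_j>1/2$. Hence

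$$
a(J')+\tau|J\setminus J'|\le2(\mathrm{val}+1/M).
$$

By the minimax theorem,

$$
\mathrm{val}=\max_{Y\succeq0,\ \operatorname{tr}Y=1}\ \sum_{j\in J}\min\{v_j^\top Yv_j,\tau\}.
$$

Put $\varphi(t)=\min\{t^2,\tau\}$ and $Z=\sup_{\|x\|\le1}\sum_{j\in J}\varphi(\langle v_j,x\rangle)$. Fix $J$ and $Y$, and draw $x\sim\mathcal N(0,Y)$. A standard normal $\xi$ has $\mathbb E\min\{\xi^2,1\}\ge1/2$, and $\varphi(\sigma\xi)\ge\min\{\xi^2,1\}\varphi(\sigma)$. Therefore

$$
\min\{v_j^\top Yv_j,\tau\}\le2\,\mathbb E_x\varphi(\langle v_j,x\rangle).
$$

Also $\sum_{j\in J}\varphi(\langle v_j,x\rangle)\le\max\{1,\|x\|^2\}Z$, and $\mathbb E\max\{1,\|x\|^2\}\le2$. It follows that $\mathrm{val}\le4Z$.

Assign the zero vector to dummy entries. The $K$ entries of the block are independent, and each $j\in U$ appears with probability $1/M$. For fixed $\|x\|\le1$, the sum defining $Z$ thus has expectation at most $1/M$. The function $\varphi$ is $2\sqrt\tau$-Lipschitz. Symmetrization and the one-sided contraction inequality (Ledoux and Talagrand, 1991), with independent signs $\sigma_j$, give

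$$
\mathbb EZ\le\frac1M+4\sqrt\tau\ \mathbb E\Big\|\sum_{j\in J}\sigma_jv_j\Big\|\le\frac1M+4\sqrt{\tau K\delta}.
$$

Combining these bounds proves the lemma. $\square$

**Proof of part (a).** Consider one attempt at pruning. Let $A_\ell$ be the sum of $a$ over the sets kept at level $\ell$. Let $F_\ell$ be the number of coordinates deferred from level $\ell$, with $F_{h+1}=0$.

For $\ell\ge1$, all coordinates in $U_\ell$ have $\|v_j\|^2\le\rho^{-\ell}$. If $|U_\ell|>K$, then $M\le2|U_\ell|/K$, and Lemma 1 gives

$$
\mathbb E[A_\ell+\pi_{\ell-1}F_\ell\mid U_\ell]\le10+32M\cdot64\rho^{1-\ell}\le10+\pi_\ell|U_\ell|.
$$

The final bound also holds if $|U_\ell|\le K$, since then $A_\ell\le1$ and $F_\ell=0$. At the last level, $A_0\le1+|U_0|/K\le10+\pi_0|U_0|$.

Now $|U_\ell|=|\{j:\ell(j)=\ell\}|+F_{\ell+1}$. When we sum over the levels, the deferral terms cancel:

$$
\mathbb E\sum_{\ell=0}^hA_\ell\le10(h+1)+\sum_{j=1}^d\pi_{\ell(j)}.
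$$

If $\ell(j)<h$, then $\rho^{1-\ell(j)}\le R\|v_j\|^2$. If $\ell(j)=h$, then $\rho^{1-\ell(j)}\le1/p$. The right side is therefore at most $Q$. By Markov's inequality, an attempt is accepted with probability at least $1/2$.

The function $a$ is monotone and subadditive, and each kept set meets at most two final blocks. Thus $\sum_qa(J_q)\le4Q\le C\Psi(n)$. Every partition also has $\sum_qa(J_q)\le\min\{n,p\}$, so

$$
\sum_qa(J_q)\le C\Phi(n).
$$

For every $S$, the range of $\Sigma_S$ lies in that of $V$. Hence $\Sigma_S\preceq\|\Sigma_S\|VV^\top$ and $\|\Sigma_S[J]\|\le a(J)\|\Sigma_S\|$. Inequality (1) gives the first claim. The second follows by summing over the blocks, since $\|[g_i-g_{i'}]_J\|^2\le a(J)\|g_i-g_{i'}\|^2$. $\square$

**Lemma 2** (Scores). *For every $S$ of size $N$ and every $j$,*

$$
\|m-\bar g_S\|^2\le4\operatorname{tr}\Sigma_S,\qquad (\Sigma_S)_{jj}\le9s_j\|\Sigma_S\|.
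$$

*In particular, the coordinate-wise median is $(f,\sqrt2)$-resilient.*

*Proof.* In coordinate $j$, at least $n/2-f\ge N/4$ members of $S$ lie weakly on each side of the median. Hence $[m-\bar g_S]_j^2\le4(\Sigma_S)_{jj}$, which gives the first bound. Resilience follows because $\operatorname{tr}\Sigma_S$ is at most half the squared diameter.

For $i\in S$, both $\|g_i-\bar g_S\|^2$ and $\operatorname{tr}\Sigma_S$ are at most $N\|\Sigma_S\|$. So $\|g_i-m\|^2\le9N\|\Sigma_S\|$, and

$$
(\Sigma_S)_{jj}\le\frac1N\sum_{i\in S}[g_i-m]_j^2\le9s_j\|\Sigma_S\|.\qquad\square
$$

**Proof of part (b).** Fix $S$. By (1) we may assume $\Sigma_S\ne0$. Write $B=\Sigma_S/\|\Sigma_S\|$ as the Gram matrix of $u_1,\dots,u_d\in\mathbb R^n$. Then $\sum_ju_ju_j^\top\preceq I$, and $\|u_j\|^2\le9s_j$ by Lemma 2.

Independent positive semidefinite $n\times n$ matrices $X_k$ with $\|X_k\|\le b$ satisfy

$$
\mathbb E\Big\|\sum_kX_k\Big\|\le(e-1)\Big\|\sum_k\mathbb EX_k\Big\|+b\log n
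$$

(Tropp, 2015, Theorem 5.1.1). A stratum with $M$ blocks and largest score $\delta$ therefore contributes at most $2+9M\delta\log n$ to the expected cost.

The first stratum is one block and costs at most 1. Each later stratum is at most $R$ times as large as its predecessor, whose scores are all at least $\delta$. So $M\delta$ is at most $R/K$ times the total score of the predecessor. There are at most $2+\log_Rp$ strata, and hence

$$
\mathbb E\operatorname{cost}(B,\mathcal P)\le4+2\log_Rp+\frac{9Rn\log n}K\le C\Psi(n\log n).
$$

Inequality (1) and the trivial bound $\min\{n,p\}$ complete the proof. $\square$

### B.3. Proofs of Propositions 4 and 5

Both proofs arrange coordinates in levels $0,1,\dots$ of geometrically growing size. The *leader* of a block is the smallest level that it meets.

**Lemma 3** (A hard covariance). *There is a nonzero orthogonal projector $B$ on $\mathbb R^d$, of rank at most $N-1$, such that $\operatorname{cost}(B,\mathcal P)\ge\Phi(n)/42$ for every $\mathcal P$.*

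*Proof.* The case $p=1$ is immediate, so let $p\ge2$. Put $D=N-1\ge n/3$ and $b=\min\{D/K,p\}$. A diagonal projector of rank $\min\{D,d\}$ has cost at least $b$ under every partition.

Let $R_k=2+2Kk/D$, and let $G$ be the largest integer in $[D]$ with $2R_G^{G-1}\le p$. We show that cost $G/2$ can also be forced. Since $G\le2^G\le p$, the diagonal projector does this when $G\le D/K$.

Otherwise, set $t=\lfloor D/G\rfloor$ and $R=1+\lceil K/t\rceil$. Then $D/(2G)\le t\le K$ and $2\le R\le R_G$. For $i=0,\dots,G-1$, let level $i$ consist of $t$ disjoint groups of $R^i$ coordinates. This uses at most $2tR^{G-1}\le d$ coordinates. Let $B$ project onto the span of the indicator vectors of the groups. Its rank is $tG\le D$, and

$$
\|B[J]\|=\max_{\text{groups }\Gamma}\frac{|J\cap\Gamma|}{|\Gamma|}.
$$

Fix a partition, and let $c_i$ be the total cost of the blocks with leader $i$. Each such block costs at least $R^{-i}$, so there are at most $c_iR^i$ of them. Together they hold at most $tR^ic_i$ coordinates of level $i$. All other coordinates of level $i$ lie in blocks with smaller leaders. Hence

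$$
tR^i\le tR^ic_i+K\sum_{k<i}c_kR^k .
$$

Dividing by $tR^i$ and summing over $i$ gives

$$
G\le\Big(1+\frac K{t(R-1)}\Big)\sum_ic_i\le2\operatorname{cost}(B,\mathcal P).
$$

It remains to show that $\Phi(n)\le21\max\{G,b\}$. This is clear if $G=D$ or $b=p$. Otherwise $b=D/K$, and the maximality of $G$ gives $p<R_{G+1}^{G+1}$. Using $R_{G+1}$ in the definition of $\Psi$,

$$
\Psi(n)\le G+2+\frac{2n}K+\frac{2(G+1)n}D\le15G+6b.\qquad\square
$$

**Proof of Proposition 4.** On inputs of any dimension, define

$$
\mathcal A=\mathrm{CAF}+\frac23\sqrt{\Lambda\min_{|S|=N}\|\Sigma_S\|}\;e_1 .
$$

Since $\Lambda\ge324\varepsilon$, CAF is within $\frac13\sqrt{\Lambda\|\Sigma_S\|}$ of $\bar g_S$ for every $S$. So $\mathcal A$ is $\Lambda$-robust.

Choose $N$ honest vectors whose covariance is the projector $B$ of Lemma 3. This is possible because $B$ has rank at most $N-1$. Let all Byzantine clients send $T\mathbf 1$.

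Every $S\ne\mathcal H$ contains both an honest and a Byzantine client, so its variance in each coordinate tends to infinity with $T$. For large $T$, the minimum in the definition of $\mathcal A$ is therefore attained by $\mathcal H$ on every block $J$. The error on that block is at least $\frac13\sqrt{\Lambda\|B[J]\|}$. Under every partition, the total squared error is at least $\Lambda\Phi(n)/378$, while $\|\Sigma_{\mathcal H}\|=1$. $\square$

**Proof of Proposition 5.** Suppose first that $K\le f$. Use $k=\min\{N,d\}$ columns of $W_s$, where $s=\lfloor f/K\rfloor\ge f/(2K)$. Every block has at most $Ks\le f$ nonzero rows, so $\hat g=0$ under every partition. The squared error is $ks^2/N^2$. By (W2),

$$
\Lambda(\mathcal M,\mathcal A)\ge\frac{ks}{4N}\ge\frac{\varepsilon\min\{n,d\}}{12K}.
$$

For the logarithmic bound, let $K$ be arbitrary and put

$$
\theta=f/N,\qquad R=\lceil20\gamma K\rceil,\qquad G=\min\big\{N,\max\{1,\lfloor\log_Rd\rfloor\}\big\}.
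$$

Take $G$ columns $y_0,\dots,y_{G-1}$ of $W_f$. Level $i$ consists of $R^i$ coordinates, each with column $R^{-i/2}y_i$. These fit into $d$ coordinates. The honest data matrix is $(y_0,\dots,y_{G-1})$ times a matrix with orthonormal rows, so $\|\Sigma_{\mathcal H}\|\le4\theta$ by (W2).

Fix a partition. Consider a block $J$ with leader $i$ that contains $k\ge1$ coordinates of level $i$. By (W1), there is a set $S$ of $N$ clients on which these coordinates vanish. By (W3), every other coordinate of $J$ has variance at most $5\theta R^{-i-1}$ on $S$. Definition 1, applied to $S$, bounds the squared norm of the output on the $k$ coordinates by

$$
\gamma\varepsilon\cdot5K\theta R^{-i-1}\le\frac{\theta^2}{4R^i}.
$$

The honest mean has squared norm $k\theta^2/R^i$ on them. Their squared error is therefore at least

$$
\Big(\sqrt k-\frac12\Big)^2\frac{\theta^2}{R^i}\ge\frac{k\theta^2}{4R^i}.
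$$

Blocks with leader below $i$ hold at most $K\sum_{l<i}R^l\le R^i/2$ coordinates. So at least half of level $i$ lies in blocks with leader $i$, and the level contributes at least $\theta^2/8$ to the squared error. Summing over the levels gives

$$
\Lambda(\mathcal M,\mathcal A)\ge\frac{G\theta}{32}\ge\frac{\varepsilon G}{32}.
$$

Since $\log R=O_\gamma(\log2K)$ and $N\ge2n/3$, this is the stated bound. $\square$

### B.4. The closed form of $\Psi$

Let $x=r/K$ and $y=(\log p)/x$. We show that

$$
\Psi(r)=\Theta\Big(1+x+\frac{\log p}{\log(2+y)}\Big).
$$

For the upper bound, take $R=2+\sqrt y$. Then $\log R\ge\frac12\log(2+y)$ and $Rx=2x+x\sqrt y$. If $y\le1$, then $x\sqrt y\le x$. Otherwise $x\sqrt y=(\log p)/\sqrt y\le C\log p/\log(2+y)$.

For the lower bound, we always have $Rx\ge2x$. If $R\le2+y$, then $\log_Rp\ge\log p/\log(2+y)$. If $R>2+y$, then $Rx\ge\log p\ge c\log p/\log(2+y)$. $\square$
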